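\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Optimality of the Karhunen--Lo\`eve Basis for the Mean-Square\\ Approximation of Gaussian Processes by $k$ Active Stochastic Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process is to be approximated by stochastic neurons with orthonormal time profiles, of which only $k$ may be active on each sample path. Which profiles give the smallest mean-square error? The Mallat--Zeitouni conjecture predicts that the Karhunen--Lo\`eve eigenfunctions do. For general $k$ this was known only up to multiplicative factors. We prove the conjectured inequality exactly, against all orthonormal bases, whenever the covariance eigenvalues satisfy $r^2\lambda_{k+r}\ge C_0\lambda_{k+1-r}$ for some $r\le k$, where $C_0$ is an absolute constant. Nothing is assumed about the dimension, the condition number or the other eigenvalues. In particular, the conjecture holds for all large $k$ for Brownian motion, fractional Brownian motion, the Ornstein--Uhlenbeck process and the Brownian sheet. For every Gaussian process, it can fail for at most $O(1+\log(\lambda_1/\lambda_n))$ values $k\le n$.
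\end{abstract}

\noindent\textbf{Keywords:} Stochastic neuron, Gaussian process, Karhunen--Lo\`eve basis, Nonlinear approximation, Mallat--Zeitouni conjecture.\\
\textbf{MSC Classification:} 41A46, 41A30, 60G15, 60E15, 62G30.

\section{Introduction}

Finite sums of sigmoidal units approximate every continuous function on a compact set \cite{Cy}, and Kantorovich-type neural network operators give explicit approximants of this form \cite{CS}. For random signals, Belli \textit{et al.} \cite{BCCT} used units that are stochastic integrals. Saini and Singh \cite{SS} combined the two constructions to study the mean-square approximation of processes
\begin{equation}\label{process}
X_t=\int_{\mathcal T}\zeta(t,s)\,dW_s,\qquad \zeta\in L^2(\mathcal T\times\mathcal T),
\end{equation}
where $W$ is a Wiener process. Their basic stochastic neuron is a deterministic time profile multiplied by a Wiener integral.

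Upper bounds for one construction do not tell us how small the error can be for a given number of neurons, or which neurons are best. If the same $k$ profiles serve all sample paths, the answer is classical: take the leading Karhunen--Lo\`eve (KL) eigenfunctions. The error decreases further if each path may choose its own $k$ profiles from an orthonormal family. For non-Gaussian processes, wavelets can then be much better than the KL basis \cite{CA}.

In 2000, Mallat and Zeitouni \cite{MZ} conjectured that in the Gaussian case the KL basis remains the best one. The question also appears in the problem list \cite{Ban}. They proved it for $k=1$, by replacing the coefficients with independent ones of the same variances. An example of van Handel, recorded in \cite{MZ}, shows that this replacement fails for $k=2$. Litvak and Tikhomirov \cite{LT} proved that the KL error is optimal up to an absolute factor. Gao, Ji and Liu \cite{GJL} proved that the retained energy is optimal up to a factor $1+O(k^{-1/2})$. Both arguments use only the variances of the coefficients, and both lose something even in the KL basis itself. To our knowledge, exact optimality was not known for Brownian motion for any $k\ge2$.

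In this paper we prove the exact inequality under the single condition stated in the abstract (Theorem \ref{main} and Corollary \ref{local}). For the classical processes it covers all but finitely many $k$. We do not settle the conjecture for the remaining values of $k$, and we do not compute $C_0$.

The proof starts from the majorization argument of \cite{MZ} and the threshold bound of \cite{GJL}, but makes the threshold random, so that nothing is lost in the KL basis. The main difficulty is that a process has coefficients on infinitely many scales, and a change of basis on any one of them must be shown to be unprofitable. Large coefficients are decoupled by an algebraic rearrangement, and small ones by a reflection inequality and sign symmetry.

\section{Preliminaries}

Let $X$ be a centred Gaussian element of a real separable Hilbert space, for instance the process \eqref{process} in $L^2(\mathcal T)$. Its covariance operator has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ with finite sum. A KL basis is an orthonormal basis of eigenvectors. Throughout, $g,g_1,g_2,\dots$ are independent standard normal variables, with density $\phi$.

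\begin{definition}
A \emph{network with $k$ active neurons} over an orthonormal basis $(u_i)$ is a random element
\[
\mathcal N(\omega)=\sum_{i\in I(\omega)}c_i(\omega)\,u_i,\qquad |I(\omega)|\le k.
\]
We denote by $\mathcal E_k(X;(u_i))$ the least value of $\E\|X-\mathcal N\|^2$, and by $\mathcal E_k^{\rm KL}(X)$ this value for a KL basis.
\end{definition}

The best network takes $c_i=(X,u_i)$ and activates the $k$ largest coefficients in modulus. For \eqref{process}, each $c_i$ is a Wiener integral. Writing $T(y)$ for the sum of the $k$ largest entries of $y$, we have
\[
\mathcal E_k(X;(u_i))=\E\|X\|^2-\E\,T\big(((X,u_i)^2)_i\big).
\]
For $y\in\R^n$ with $n>k$ and every $\tau$,
\begin{equation}\label{threshold}
T(y)\le k\tau+\sum_i(y_i-\tau)_+,
\end{equation}
with equality if $\tau$ lies between the $k$th and $(k+1)$st largest entries. For $Y\sim N(0,\Sigma)$ in $\R^n$ and $v\in(0,\infty)^n$, put
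\[
F(\Sigma)=\E\,T(Y_1^2,\dots,Y_n^2),\qquad G(v)=\E\,T(v_1^2g_1^2,\dots,v_n^2g_n^2).
\]
We use the following functions of $b\ge0$:
\begin{gather*}
q_z(b)=\PP(b^2g^2>z),\qquad f_z(b)=\E(b^2g^2-z)_+,\qquad f=f_1,\\
h(b)=\E[g^2;\,b^2g^2>1],\qquad w(b)=\E\min(b^2g^2,1)=b^2-f(b).
\end{gather*}
Differentiation gives $f'=2bh$, $h'=2b^{-4}\phi(1/b)$ and
\begin{equation}\label{w}
w''(b)=b^{-3}\kappa(1/b),\qquad \kappa(u)=4\int_0^1y^2\phi(uy)\,dy-4\phi(u).
\end{equation}
The function $\kappa$ is bounded and Lipschitz, and $\kappa\le-0.4$ on $[0,1]$. As $b\to0$ we have $h(b)\sim2\phi(1/b)/b$ and, for each fixed $C_1$,
\begin{equation}\label{tail}
h'(b)/h(b)\sim b^{-3},\qquad \E[g^2(g^2-b^{-2}+C_1)_+]=O(h(b)).
\end{equation}

We write $\prec$ for majorization. The diagonal of a symmetric matrix is majorized by its spectrum, and the matrix square root is operator monotone \cite{Bh}. We also use Harris' inequality \cite{Ha}: a nondecreasing and a nonincreasing function of independent real variables have nonpositive covariance.

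\begin{definition}
Let $m_v(z)=\sum_iq_z(v_i)$ and $K\ge8$. The vector $v$ is \emph{$K$-regular} if
\[
m_v(1-1/K)\ge k+2K+1\quad\text{and}\quad m_v(1+1/K)\le k-2K.
\]
\end{definition}

\begin{lemma}\label{conc}
Let $v$ be $K$-regular. Let $\tau$ be the $k$th or $(k+1)$st largest of the variables $v_i^2g_i^2$, or the $k$th largest after one of them is deleted. Then $\PP(\tau\le z)/z^8$ is nondecreasing on $(0,1/2]$, and $\E|\tau-1|^2\to0$ as $K\to\infty$, uniformly in $n,k,v$.
\end{lemma}

\begin{proof}
Let $N$ count the variables under consideration that exceed $z$, and let $N_i$ be the count without the $i$th one. Then $\{\tau\le z\}=\{N\le l\}$ with $l=k-1$ or $l=k$. For $u=\sqrt z/b$ we have $q_z(b)\le e^{-u^2/2}$ and $1-q_z(b)\le2u\phi(0)$. Hence
\begin{equation}\label{odds}
-z\,\partial_zq_z(b)=u\phi(u)\ge\tfrac12q_z(b)(1-q_z(b)).
\end{equation}
It follows that
\begin{align*}
2z\,\partial_z\PP(\tau\le z)&\ge\sum_iq_z(v_i)(1-q_z(v_i))\PP(N_i=l)=-\Cov(N,\one_{N\le l})\\
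&\ge\max\{(\E N-l)\PP(\tau\le z),\ (l+1-\E N)\PP(\tau>z)\}.
\end{align*}
Thus $z^{-K}\PP(\tau\le z)$ is nondecreasing for $z\le1-1/K$, and $z^K\PP(\tau>z)$ is nonincreasing for $z\ge1+1/K$. Both claims follow.
\end{proof}

The next lemma rests on the standard count of the leading terms of a vector space. We shall apply it to the order given by a quadratic form, an idea suggested by Bang's plank lemma \cite{Bang}.

\begin{lemma}\label{transfer}
Give the grid $\{1,\dots,D\}^d$ the uniform measure and any total order. Let $\rho_i(y)$ be the rank of $y$, counted from the smallest, among the $D$ points that agree with $y$ outside coordinate $i$. There is a map $\varphi\mapsto\varphi^*$ on functions from the grid to $[0,\infty]$ such that:
\begin{enumerate}
\item[(i)] $\varphi^*$ has the same distribution as $\varphi$;
\item[(ii)] $\varphi_1\le\varphi_2$ implies $\varphi_1^*\le\varphi_2^*$, and $(\vartheta\circ\varphi)^*=\vartheta\circ\varphi^*$ for nondecreasing $\vartheta$;
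\item[(iii)] $\E(\vartheta(\rho_i)-\varphi^*)_+\le\E(\vartheta(y_i)-\varphi)_+$ for finite $\varphi$ and finite nondecreasing $\vartheta\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_D$ be the orthogonal polynomials on $\{1,\dots,D\}$, with $\deg p_r=r-1$. For a subset $\mathcal A$ of the grid, let $V_{\mathcal A}$ be the span of the functions $p_{y_1}\otimes\dots\otimes p_{y_d}$, $y\in\mathcal A$. Call the largest point in the support of a nonzero function its leading point, and let $\mathcal A^*$ be the set of leading points of elements of $V_{\mathcal A}$. The map $\mathcal A\mapsto\mathcal A^*$ preserves inclusion, and Gaussian elimination gives $|\mathcal A^*|=\dim V_{\mathcal A}=|\mathcal A|$. Define $\varphi^*$ by $\{\varphi^*>z\}=\{\varphi>z\}^*$. Then (i) and (ii) hold.

On each line in direction $i$, a function in $V_{\{y_i>r\}}$ is orthogonal to the polynomials of degree less than $r$. So it either vanishes on that line or is nonzero at more than $r$ of its points. Hence $\{y_i>r\}^*\subset\{\rho_i>r\}$. The two sets have the same size, so $y_i^*=\rho_i$. By (ii),
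\[
\min(\vartheta(y_i),\varphi)^*\le\min(\vartheta(\rho_i),\varphi^*).
\]
Taking expectations and using (i) gives (iii).
\end{proof}

\section{Optimal networks with $k$ active neurons}

\begin{definition}
Suppose that $\lambda_{k+1}>0$, and let $t>0$ solve $\sum_l\PP(\lambda_lg^2>t)=k$. The \emph{exchange number} is
\[
U_k=\sum_{l>k}\PP(\lambda_lg^2>t)=\sum_{l\le k}\PP(\lambda_lg^2\le t).
\]
\end{definition}

Thus $U_k$ is the mean number of the first $k$ KL coefficients that are discarded by a threshold which keeps $k$ coefficients on average. If $\lambda_{k+1}=0$, then $\mathcal E_k^{\rm KL}(X)=0$ and there is nothing to prove.

\begin{theorem}\label{main}
There is an absolute constant $U_*$ such that, whenever $U_k>U_*$,
\begin{equation}\label{MZ}
\mathcal E_k^{\rm KL}(X)\le\mathcal E_k(X;(u_i))\quad\text{for every orthonormal basis }(u_i).
\end{equation}
\end{theorem}

We first work with a positive definite $n\times n$ matrix $\Sigma$, normalized so that $t=1$. Put $B=\Sigma^{1/2}$, $b_l=\sqrt{\lambda_l}$ and $\mathbf b=(b_l)$. The aim is to prove $F(\Sigma)\le G(\mathbf b)$.

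Four absolute parameters will be chosen in this order: a large integer $M$, a small $\varepsilon>0$, a large $K$, and $U_*$. The letters $c,C$ denote positive absolute constants that do not depend on these parameters. We write $o(1)$ for a quantity that tends to zero as $K\to\infty$ with $M,\varepsilon$ fixed, uniformly in all other data.

\subsection{An effective scale for each neuron}

Fix $a\in(0,1/2)$ such that $h(b)/b^{16}$ increases on $(0,2a]$, and put $b_0=a/4$. Define
\[
\psi(b)=\int_0^b\min(u,a)^{15}\,du,\qquad \mu=f'/\psi'.
\]
Then $\mu(b)/b$ increases on $(0,\infty)$. Call a function \emph{$\psi$-convex} if it is a convex function of $\psi(b)$. We split $f=\tilde f+\chi$, where $\tilde f(0)=0$ and
\[
\tilde f'=\tilde\mu\,\psi',\qquad \tilde\mu=(\mu-\mu_0)_+,\qquad \mu_0(b)=\varepsilon\big(2-(1+b)^{-2}\big).
\]
Since $\mu_0(b)/b$ decreases, $\mu$ and $\mu_0$ cross at a single point $\gamma$, and $\gamma\to0$ as $\varepsilon\to0$. We require $2\gamma\le4^{-M}$. For $b>\gamma$ we have $\mu'\ge\mu/b\ge\varepsilon/b\ge2\mu_0'$. For $b<\gamma$ we have $\chi''=f''\le Ch/b^2\le C\mu\le C\varepsilon$. Therefore
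\begin{equation}\label{split}
\tilde\mu=0\ \text{on }(0,\gamma],\qquad \tilde\mu'\ge\mu'/2\ \text{on }(\gamma,\infty),\qquad \chi'\ge0,\qquad \chi''\le C\varepsilon(1+b)^{-3}.
\end{equation}

For a function $p$ of $b$, write $\av{p}_i=p(B)_{ii}$. This is an average over a probability measure on the spectrum of $B$, and $\sum_i\av p_i=\sum_lp(b_l)$. For each row $i$, omitting the index, put
\begin{gather*}
x=\av b,\qquad s^2=\av{b^2}=\Sigma_{ii},\qquad \delta^2=s^2-x^2,\qquad \sigma=\psi^{-1}(\av\psi),\qquad \ell=\av{(b-a)_+^2},\\
J=\av f-f(s)=w(s)-\av w,\qquad
\Delta=\Big\langle\frac1{1+b}\Big\rangle-\frac1{1+x}=\Big\langle\frac{(b-x)^2}{(1+b)(1+x)^2}\Big\rangle.
\end{gather*}
We have $\Delta\le\min(1,\delta^2)$, and Jensen's inequality gives
\begin{equation}\label{jensen}
p''\le2\theta(1+b)^{-3}\quad\Longrightarrow\quad\av p-p(x)\le\theta\Delta.
\end{equation}
The number $\sigma_i$ is the effective scale of the $i$th neuron. Put
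\[
\boldsymbol\sigma=(\sigma_i),\qquad \mathcal D_i=\av{\tilde f}_i-\tilde f(\sigma_i).
\]
We shall show that a worst counterexample would satisfy $F(\Sigma)\le G(\boldsymbol\sigma)+\sum_i\mathcal D_i\le G(\mathbf b)$.

\begin{lemma}\label{rows}
There is an absolute constant $A\ge1$ such that every row has the following properties.
\begin{enumerate}
\item[(i)] $0\le\sigma-x\le C\Delta\,\sigma/\psi(\sigma)$, \ $\psi(\sigma)\le s^2$, \ $(\sigma-a)_+^2\le\ell$, \ and \ $s^2-\ell\le\sigma^2-(\sigma-a)_+^2$.
\item[(ii)] If $x>A$, then $J\ge w(x)-\av w\ge c\Delta$.
\item[(iii)] If $x\le A$ and $s\ge s_0>0$, then $J\ge c(s_0)\min(1,\delta^2)$.
\item[(iv)] If $\sigma\le b_0$, then $J\ge c\,h(\sigma)\av{(\sigma-b)_+^2}+c\min(1,\ell)$.
\item[(v)] If $\sigma>b_0$, then $\av{(b_0-b)_+^2}\le C\Delta$ and $\Delta\le CJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity of $\psi$ and \eqref{jensen} give $\sigma\ge x$ and $(\sigma-x)\psi(\sigma)/\sigma\le\psi(\sigma)-\psi(x)\le C\Delta$. The second claim follows from $\psi(b)\le b^2$. The last two hold because $(b-a)_+^2$ and $(b-a)_+^2-b^2$ are $\psi$-convex.

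(ii) The first inequality holds because $s\ge x$. For the second, we claim that $w(x)+w'(x)(b-x)-w(b)$ is at least $c(b-x)^2/((1+b)(1+x)^2)$. For $b\ge1$ this follows from \eqref{w}. For $b<1$ it holds when $A$ is large, since $w(x)-xw'(x)\to1$ as $x\to\infty$ and $w(b)\le w(1)<1$. Now average over $b$.

(iii) We have $J=\av{\int_s^b2u(h(u)-h(s))\,du}$, and the integral is nonnegative. If $s_0\le s\le4A$, it is at least $c(s_0)(b-s)^2$ for all $b\ge0$. If $s>4A$, it is at least $c$ on the set $b\le2A$, which has mass at least $1/2$.

(iv) If $s>2b_0$, then $\delta^2\ge3b_0^2$, and (iii) gives $J\ge c$. Otherwise write
\[
J=\av R+f(\sigma)-f(s),\qquad R(b)=\int_\sigma^b(\mu(u)-\mu(\sigma))\psi'(u)\,du\ge0.
\]
Since $\mu(b)/b$ increases,
\begin{equation}\label{below}
(\mu(\sigma)-\mu(u))\psi'(u)\ge c\,h(\sigma)(\sigma-u)\qquad(\sigma/2\le u\le\sigma),
\end{equation}
and $(\mu(u)-\mu(\sigma))\psi'(u)\ge f'(u)/2\ge uh(a)$ for $u\ge a$. Thus
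\[
\av R\ge c\,h(\sigma)\av{(\sigma-b)_+^2}+h(a)\ell/2.
\]
By (i), $f(s)-f(\sigma)\le h(s)(s^2-\sigma^2)_+\le h(a)\ell/4$.

(v) Use $(b_0-b)_+\le(\min(x,b_0)-b)_++\sigma-x$. The first term has mean square at most $C\Delta$ by the formula for $\Delta$, and $(\sigma-x)^2\le C\Delta$ by (i). Finally, $s^2\ge\psi(b_0)$, so (ii) and (iii) give $\Delta\le CJ$.
\end{proof}

\subsection{Comparison of the effective scales with the spectrum}

Since $\psi(\boldsymbol\sigma)$ is the diagonal of $\psi(B)$, we have $\psi(\boldsymbol\sigma)\prec\psi(\mathbf b)$. Number the rows so that $\sigma_1\ge\dots\ge\sigma_n$. Let $\mathcal P$ be the path of vectors $v$ for which $\psi(v)$ lies on the segment from $\psi(\boldsymbol\sigma)$ to $\psi(\mathbf b)$. Every $v\in\mathcal P$ is nonincreasing and satisfies $\psi(\boldsymbol\sigma)\prec\psi(v)\prec\psi(\mathbf b)$.

\begin{lemma}\label{regular}
Suppose that $F(\Sigma)>G(\mathbf b)$. If $K$ is large and $U=U_k$ is large enough in terms of $K$, then every $v\in\mathcal P$ is $K$-regular.
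\end{lemma}

\begin{proof}
It is enough to prove
\begin{equation}\label{suffice}
\sum_{l\le k}(1-q_1(v_l))\ge\frac U3,\qquad
m_v\Big(1-\frac1{2K}\Big)\ge k-CK\sqrt U,\qquad m_v\Big(1+\frac1{2K}\Big)\le k+CK\sqrt U.
\end{equation}
Indeed, suppose that $z\in[1/2,2]$ and $|m_v(z)-k|\le U/10$. Since $1-q_z\ge(1-q_1)/\sqrt2$, we then have $\sum_{l\le k}(1-q_z(v_l))\ge U/5$, and hence $\sum_{l>k}q_z(v_l)\ge U/10$. Either $q_z(v_l)\ge1/2$ for all $l\le k$, or $q_z(v_l)\le1/2$ for all $l>k$. In both cases \eqref{odds} gives $-m_v'(z)\ge cU$. Together with \eqref{suffice} and the monotonicity of $m_v$, this gives $K$-regularity for large $U$.

The vector $\mathbf b$ satisfies \eqref{suffice}, because $m_{\mathbf b}(1)=k$. By Lemma \ref{conc}, the $k$th largest value $\tau$ of the $b_l^2g_l^2$ satisfies $\E\tau^2\le C$. The number $N$ of these variables exceeding $1$ has mean $k$ and variance at most $2U$. Put $\Lambda_v(z)=kz+\sum_lf_z(v_l)$. Then
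\[
\Lambda_{\mathbf b}(1)-G(\mathbf b)\le\E[\tau(N-k)_++(k-N)_+]\le C\sqrt U.
\]
With $\mathbf s=(s_i)$, inequality \eqref{threshold} now gives
\begin{equation}\label{near}
\Lambda_{\mathbf s}(z)\ge F(\Sigma)>\Lambda_{\mathbf b}(1)-C\sqrt U\qquad(z>0).
\end{equation}
For $z=1$ this says that $\sum_iJ_i\le C\sqrt U$.

Let $\chi_1$ be the $C^1$ function that vanishes on $[0,a]$ and has $\chi_1''=(1+b)^{-3}$ beyond $a$. It is increasing and $\psi$-convex. By \eqref{jensen} and Lemma \ref{rows}(iv),(v), each row satisfies $\av{\chi_1}-\chi_1(\sigma)\le\min(\Delta,\ell)\le CJ$. So if $p+C\chi_1$ is $\psi$-convex, majorization gives
\begin{equation}\label{sandwich}
\sum_ip(\sigma_i)-C\sqrt U\le\sum_lp(v_l)\le\sum_lp(b_l)+C\sqrt U\qquad(v\in\mathcal P).
\end{equation}

First take $p=(q_1-\theta)_+$ with $\theta=\max(q_1(b_k),1/2)$. It vanishes on $[0,1]$, and $p''\ge-C(1+b)^{-3}$ as a distribution. Hence
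\[
\sum_{l\le k}(1-q_1(v_l))\ge k(1-\theta)-\sum_lp(v_l)\ge\sum_{l\le k}\min\big(1-q_1(b_l),\tfrac12\big)-C\sqrt U\ge\frac U3.
\]

Next take $p_z=f_z-(b-a)_+^2$ with $z\in[1/2,2]$. It is admissible by the choice of $a$ and \eqref{w}. Lemma \ref{rows}(i) gives $p_z(\sigma)\ge f_z(s)-\ell$: use its third claim if $\sigma\ge s$, and its fourth claim and the monotonicity of $b^2-f_z(b)$ if $\sigma<s$. Since $\sum_i\ell_i=\sum_l(b_l-a)_+^2$, inequalities \eqref{sandwich} and \eqref{near} yield
\[
\Lambda_v(z)-\Lambda_v(1)=k(z-1)+\sum_l(p_z-p_1)(v_l)\ge\Lambda_{\mathbf s}(z)-\Lambda_{\mathbf b}(1)-C\sqrt U\ge-C\sqrt U.
\]
The function $\Lambda_v$ is convex, with derivative $k-m_v$. Taking $z=1\pm1/(2K)$ completes \eqref{suffice}.
\end{proof}

\begin{lemma}\label{spectral}
Let $\varepsilon$ be small and $K$ large enough in terms of $\varepsilon$. If every $v\in\mathcal P$ is $K$-regular, then $G(\boldsymbol\sigma)+\sum_i\mathcal D_i\le G(\mathbf b)$.
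\end{lemma}

\begin{proof}
We show that $G(v)-\sum_l\tilde f(v_l)$ is nondecreasing along $\mathcal P$. Its partial derivative with respect to $\psi(v_l)$ is $\Theta_{\tau_l}(v_l)$. Here $\tau_l$ is the $k$th largest of the $v_i^2g_i^2$ with $i\ne l$, and
\[
\Theta_\tau(b)=\min(\mu,\mu_0)(b)+\frac{2b\,(h_\tau(b)-h(b))}{\psi'(b)},\qquad h_\tau(b)=\E\,h(b/\sqrt\tau).
\]
We claim that $\Theta_\tau$ is nondecreasing for every $\tau$ in Lemma \ref{conc}.

For $b>\gamma$, formula \eqref{w} gives
\[
\big|(2b(h_\tau-h))'\big|=b^{-3}\big|\E\,\tau^{3/2}\kappa(\sqrt\tau/b)-\kappa(1/b)\big|=o(1)\,b^{-3}.
\]
Also $h_\tau-h=o(1)$ on $[\gamma,a]$, and $\psi'$ is constant beyond $a$. So $\Theta_\tau'\ge(2\varepsilon-o(1))(1+b)^{-3}>0$.

For $b\le\gamma$ we have $\Theta_\tau=2h_\tau/b^{14}$. Let $\Phi$ be the distribution function of $\tau$. Differentiating the density of $bg$ gives
\[
bh_\tau'-14h_\tau=\E[g^2(g^2-17)\Phi(b^2g^2)].
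\]
By Lemma \ref{conc}, applied separately for $g^2\le17$ and $g^2\ge17$, this is at least
\[
17^{-8}\,\Phi(17b^2)\;\E\big[g^2(g^2-17)\min(g^2,1/(2b^2))^8\big].
\]
The last expectation tends to $2\E g^{18}>0$ as $b\to0$. This proves the claim when $\gamma$ is small.

Since $v_l\ge v_{l+1}$, the variable $\tau_l$ is stochastically smaller than $\tau_{l+1}$. Therefore
\[
\Theta_{\tau_l}(v_l)\ge\Theta_{\tau_{l+1}}(v_l)\ge\Theta_{\tau_{l+1}}(v_{l+1}).
\]
Summation by parts and $\psi(\boldsymbol\sigma)\prec\psi(\mathbf b)$ give $\sum_l(\psi(b_l)-\psi(\sigma_l))\Theta_{\tau_l}(v_l)\ge0$, as required.
\end{proof}

\subsection{Decoupling the neurons}

\begin{lemma}\label{decouple}
The parameters $M,\varepsilon,K$ can be chosen so that the following holds. If $\Sigma$ maximizes $F$ among the symmetric matrices with its spectrum, and $\boldsymbol\sigma$ is $K$-regular, then $F(\Sigma)\le G(\boldsymbol\sigma)+\sum_i\mathcal D_i$.
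\end{lemma}

\begin{proof}
\emph{Step 1: large and small rows.} Put $\hat\sigma_i=\min(\sigma_i,b_0)$ and
\[
\Omega_i=h(\hat\sigma_i)\av{(\hat\sigma_i-b)_+^2}_i\,\one_{\sigma_i>4^{-M}}.
\]
Consider the $M$ values $\beta=2^{-r}$, $M\le r<2M$. For large $M$ they are below $b_0$, and $h(\beta/2)\le h(\beta)/2$. Summing a geometric series for each row, we find one of them for which
\begin{equation}\label{cut}
h(\beta)\sum_{i:\,\sigma_i>\beta}\av{(\beta-b)_+^2}_i\le\frac2M\sum_i\Omega_i.
\end{equation}
Fix this $\beta$. Let $\cS=\{j:\sigma_j\le\beta,\ \ell_j\le\beta^4\}$, and let $\cL$ be the complement of $\cS$.

\medskip\noindent\emph{Step 2: enlarging the small rows.} Let $(e_i)$ be the coordinate basis of $\R^n$. Put
\[
\mathbf v_i=Be_i\quad(i\in\cL),\qquad \mathbf v_j=Be_j+(\tfrac78\sigma_j-B)_+e_j\quad(j\in\cS).
\]
Let $\xi,\xi'$ be independent standard Gaussian vectors in $\R^n$, and from now on let $Y_i=\mathbf v_i\cdot\xi$. We claim that
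\begin{equation}\label{raise}
F(\Sigma)\le\E\,T(Y_1^2,\dots,Y_n^2).
\end{equation}
The function $F$ is smooth on positive definite matrices. Since $y\mapsto T(y_1^2,\dots,y_n^2)$ is convex, Jensen's inequality shows that the gradient $H$ of $F$ at $\Sigma$ is positive semidefinite. Maximality under orthogonal conjugation gives $H\Sigma=\Sigma H$. The function $V\mapsto F(VV^{\mathsf T})$ is convex and has gradient $2HB$ at $V=B$. So the right side of \eqref{raise} exceeds the left side by at least
\[
2\sum_{j\in\cS}\big(HB(\tfrac78\sigma_j-B)_+\big)_{jj}.
\]
Each term is a diagonal entry of a product of commuting positive semidefinite matrices, which proves \eqref{raise}.

Let $\Pi$ be the orthogonal projection onto the span of the $\mathbf v_i$, $i\in\cL$. Define
\[
g_{\cL}=\Sigma_{\cL\cL}^{-1/2}Y_{\cL},\qquad g_j=e_j\cdot\big((I-\Pi)\xi+\Pi\xi'\big)\quad(j\in\cS).
\]
Then $g_1,\dots,g_n$ are independent standard normal variables, and $g_{\cL}$ and $\Pi\xi$ determine each other.

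For $i\in\cL$ write $Y_i=x_i'g_i+\eta_i$, where $x_i'=(\Sigma_{\cL\cL}^{1/2})_{ii}$ and $\eta_i$ is independent of $g_i$. Since $\Sigma_{\cL\cL}\succeq(B_{\cL\cL})^2$, we have $x_i\le x_i'\le s_i$ and $\Var\eta_i\le\delta_i^2$. Define $Z_i$ by
\begin{equation}\label{Z}
\PP_g(g^2\le Z_i)=\PP_g(|x_i'g+\eta_i|\le|Y_i|),
\end{equation}
where only $g$ is integrated. The right side is uniformly distributed, so $Z_i$ has the law of $g^2$. A centred interval has the largest Gaussian measure among its translates, so $x_i^2Z_i\le Y_i^2$. For $j\in\cS$ put $Z_j=g_j^2$.

\medskip\noindent\emph{Step 3: the random threshold.} Divide $\R$ into $D$ intervals of equal Gaussian measure, and represent each by its median. Rounding $g_{\cL}$ gives a uniform point $\hat g$ of a grid, which we identify with $\{1,\dots,D\}^{\cL}$. Order the grid by the value of $\hat g\cdot\Sigma_{\cL\cL}^{1/2}\hat g$, breaking ties arbitrarily. On a line in direction $i$, this is the order of $|(\Sigma_{\cL\cL}^{1/2}\hat g)_i|$. Hence $\rho_i(\hat g)/D$ converges almost surely to \eqref{Z} as $D\to\infty$. Let $\vartheta(r)$ be the quantile of $g^2$ of order $(r-1)/D$. By uniform integrability, $\vartheta(\rho_i(\hat g))\to Z_i$ in $L^1$.

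For a grid point $y$, consider the list
\begin{equation}\label{list}
\sigma_i^2\vartheta(y_i)\quad(i\in\cL),\qquad \sigma_j^2g_j^2\quad(j\in\cS).
\end{equation}
Let $\tau$ be the mean of its $k$th and $(k+1)$st largest entries. For $j\in\cS$, let $\tau_j$ be the $k$th largest entry after the $j$th is deleted. For each fixed $g_{\cS}$, apply Lemma \ref{transfer} to these functions of $y$ and evaluate the results at $\hat g$. This gives random variables $\tau^*$ and $\tau_j^*$ with the following properties.
\begin{enumerate}
\item[(a)] For all large $D$, $\E|\tau^*-1|^2=o(1)$ and $\E|\tau_j^*-1|^2=o(1)$.
\item[(b)] $\tau_j^*$ depends only on $g_{\cL}$ and on the $|g_l|$ with $l\in\cS\setminus\{j\}$, and it is nondecreasing in the latter.
\item[(c)] If $\sigma_j^2g_j^2\ge\tau_j^*$, then $\tau^*\le(\sigma_j^2g_j^2+\tau_j^*)/2$. If $\sigma_j^2g_j^2\le\tau_j^*$, the reverse inequality holds.
\end{enumerate}
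Property (a) follows from Lemmas \ref{conc} and \ref{transfer}(i), and (b) from Lemma \ref{transfer}(ii). The two statements in (c) are immediate for $\tau$ and $\tau_j$. Each bounds $\tau$ by a nondecreasing function of $\tau_j$, extended by $\infty$ or by $0$ where the statement is void. So Lemma \ref{transfer}(ii) preserves them.

Apply \eqref{threshold} to $(Y_i^2)$ with the threshold $\tau^*$, and apply it with equality to \eqref{list} with the threshold $\tau$. By \eqref{raise} and Lemma \ref{transfer}(i),(iii), used conditionally on $g_{\cS}$,
\begin{equation}\label{cost}
F(\Sigma)\le G(\boldsymbol\sigma)+\limsup_{D\to\infty}\sum_i\cC_i,\qquad
\cC_i=\E(Y_i^2-\tau^*)_+-\E(\sigma_i^2Z_i-\tau^*)_+.
\end{equation}
It remains to prove $\sum_i\cC_i\le\sum_i\mathcal D_i$ for large $D$.

\medskip\noindent\emph{Step 4: the large rows.} Fix $i\in\cL$ and omit the index. By Lemma \ref{rows}(i) and $s^2\ge\ell$, we have $s\ge s_0:=\psi(4^{-M})^{1/2}$. The function $z\mapsto(z-\tau^*)_+-(z-1)_+$ has derivative $\one_{\tau^*<z<1}-\one_{1<z<\tau^*}$. Comparing both $Y^2$ and $\sigma^2Z$ with the smaller value $x^2Z$, we get $\cC\le f(s)-f(\sigma)+r_1+r_2$, where
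\[
r_1=\int_0^1\PP(x^2Z<z<Y^2,\ \tau^*<z)\,dz,\qquad
r_2=\int_1^\infty\PP(x^2Z<z<\sigma^2Z,\ \tau^*>z)\,dz.
\]
By \eqref{split} and \eqref{jensen}, $\av\chi-\chi(\sigma)\le C\varepsilon\Delta$. Thus
\begin{equation}\label{Lsurplus}
\mathcal D-\cC\ge J-C\varepsilon\Delta-r_1-r_2.
\end{equation}
We always have $r_1+r_2\le\E|\tau^*-1|=o(1)$ and $r_1\le w(s)-w(x)$.

Suppose that $x\ge s_0/2$, and let $0<\theta<1$. Below, $C_M$ depends only on $M$. Split $r_2$ at $1+\theta$, and use $q_z(\sigma)-q_z(x)\le C\log(\sigma/x)$ and Lemma \ref{rows}(i). This gives
\[
r_2\le C\theta\log(\sigma/x)+(1-x^2/\sigma^2)\,\E[\tau^*;\tau^*>1+\theta]\le C_M(\theta+o(1))\Delta.
\]
Suppose also that $x\le A$, and put $u=\min(|Y|,1)/x'\le2/s_0$. By \eqref{Z},
\[
\PP_g(g^2\le Z)\ge e^{-\eta^2/(2x'^2)}\PP_g(|g|\le u)\ge\PP_g(|g|\le u)-C_M\eta^2.
\]
So $(u-\sqrt Z)_+\le C_M\eta^2$. As $x'-x\le C_M\delta^2$, it follows that $(\min(Y^2,1)-x^2Z)_+\le C_M(\eta^2+\delta^2)$. Splitting $r_1$ at $1-\theta$ and using the Cauchy--Schwarz inequality,
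\[
r_1\le C\theta\log(s/x)+C_M\delta^2\,\PP(\tau^*<1-\theta)^{1/2}\le C_M(\theta+o(1))\delta^2.
\]
Since $\theta$ is arbitrary, $r_2=o(1)\Delta$ and $r_1=o(1)\delta^2$ in these respective ranges.

If $x<s_0/2$, then $\delta\ge s_0/2$. Thus $r_1+r_2=o(1)\min(1,\delta^2)$ whenever $x\le A$. In that case \eqref{Lsurplus} and Lemma \ref{rows}(iii) give $\mathcal D-\cC\ge J/2$, provided $\varepsilon$ is small in terms of $M$ and $K$ is large. If $x>A$, then Lemma \ref{rows}(ii) gives
\[
\mathcal D-\cC\ge w(x)-\av w-(C\varepsilon+o(1))\Delta\ge c\Delta.
\]
A row in $\cL$ with $\sigma\le\beta$ has $\ell>\beta^4$. By Lemma \ref{rows}(iv),(v), we conclude that
\begin{equation}\label{Lfinal}
\mathcal D_i-\cC_i\ge c\,\Omega_i+c\beta^4\one_{\sigma_i\le\beta}\qquad(i\in\cL).
\end{equation}

\medskip\noindent\emph{Step 5: the small rows.} We prove that, for large $M$ and then large $K$,
\begin{equation}\label{Sfinal}
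\cC_j\le Ch(\beta)\pi_j,\qquad\text{where }\ \pi_j=|\Pi\mathbf v_j|^2+\sigma_j^2|\Pi e_j|^2+\ell_j\qquad(j\in\cS).
\end{equation}
Write $\sigma=\sigma_j$, $z_0=1-\beta^2$ and $u(b)=\max(b/\sigma-1,-1/8)$. Then
\begin{equation}\label{pointwise}
u+3u^2\le\frac{\psi(b)-\psi(\sigma)}{\sigma^{16}}+\frac{4(b-a)_+^2}{\sigma^2}.
\end{equation}
For $b\le7\sigma/8$, this follows from $-5/64\le-1/16$. For $7\sigma/8\le b\le a$, it holds because $((1+u)^{16}-1-16u)/u^2$ increases in $u$ and exceeds $48$ at $u=-1/8$. For $b>a$, the left side is at most $(4(b-a)^2+8ab)/\sigma^2$, while the first term on the right is at least $cb/\sigma^{16}\ge8ab/\sigma^2$. Averaging \eqref{pointwise} gives
\begin{equation}\label{ubound}
\sigma^2\av{u+3u^2}_j\le4\ell_j,\qquad |\mathbf v_j|^2=\sigma^2\av{(1+u)^2}_j\le\sigma^2+8\ell_j.
\end{equation}

\emph{Case 1: $\pi_j>\beta^2\sigma^2$.} Here $|\mathbf v_j|^2\le C\pi_j/\beta^2$ and $|\mathbf v_j|^2\le\beta^2+8\beta^4$. By (a) and \eqref{tail},
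\[
\cC_j\le\E(Y_j^2-z_0)_++\E[Y_j^2;\tau^*<z_0]\le|\mathbf v_j|^2\big(C\beta^2h(\beta)+o(1)\big).
\]
This gives \eqref{Sfinal}, since $\beta>4^{-M}$.

\emph{Case 2: $\pi_j\le\beta^2\sigma^2$.} Let $\tilde Y=2Y_j-\sigma g_j$ be the reflection of $\sigma g_j$ in $Y_j$. In each of the two cases of (c) one checks directly that
\[
(Y_j^2-\tau^*)_+-(\sigma^2g_j^2-\tau^*)_+\le\tfrac12\big[(2Y_j^2-\sigma^2g_j^2-\tau_j^*)_+-(\sigma^2g_j^2-\tau_j^*)_+\big].
\]
Moreover $\tilde Y^2-(2Y_j^2-\sigma^2g_j^2)=2(Y_j-\sigma g_j)^2\ge0$, and $g_j$ is independent of $\tau_j^*$. Hence
\begin{equation}\label{reflect}
2\cC_j\le\E(\tilde Y^2-\tau_j^*)_+-\E(\sigma^2g^2-\tau_j^*)_+.
\end{equation}
Decompose $\tilde Y$ orthogonally as
\[
\tilde Y=\alpha g_j+\sum_{l\in\cS\setminus\{j\}}\alpha_lg_l+\eta+\eta',
\]
where $\eta=2\Pi\mathbf v_j\cdot\xi$ is a function of $g_{\cL}$ and $\eta'$ is independent of $g_1,\dots,g_n$. Put $p=\Pi\mathbf v_j\cdot\Pi e_j$, so that $2\sigma|p|\le\pi_j$. Then
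\[
\alpha=\sigma\av{1+2u}_j-2p\ge(\tfrac34-\beta^2)\sigma,\qquad \Var\tilde Y=\sigma^2\av{(1+2u)^2}_j+4\sigma p.
\]
Write $\Var\tilde Y=\alpha^2(1+d_1+d_2)$, where $\alpha^2d_2=\Var\eta\le4\pi_j$. These formulas and \eqref{ubound} give
\begin{equation}\label{variance}
\alpha^2(1+3d_1+3d_2)=3\Var\tilde Y-2\alpha^2\le\sigma^2\big(1+4\av{u+3u^2}_j\big)+C\pi_j\le\sigma^2+C\pi_j.
\end{equation}
In particular, $d_1\le1/3$ and $d_2\le C\beta^2$ when $M$ is large.

For fixed $y$ and $\tau$, a shift of the Gaussian density gives
\[
\E((\alpha g+y)^2-\tau)_+=e^{-y^2/(2\alpha^2)}\,\E[(\alpha^2g^2-\tau)_+\cosh(yg/\alpha)].
\]
Use this to integrate out $g_j$, and discard the exponential factor. By (b), we may average over $\eta'$ and the signs of the $g_l$, $l\in\cS\setminus\{j\}$, without changing $\tau_j^*$. The hyperbolic cosine then becomes
\[
e^{g^2\Var(\eta')/(2\alpha^2)}\cosh(\eta g/\alpha)\prod_l\cosh(\alpha_l|g_l|g/\alpha).
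\]
For fixed $g$ and $g_{\cL}$, this is nondecreasing in the $|g_l|$, whereas $(\alpha^2g^2-\tau_j^*)_+$ is nonincreasing. Harris' inequality yields
\begin{equation}\label{harris}
\E(\tilde Y^2-\tau_j^*)_+\le\E\big[(\alpha^2g^2-\tau_j^*)_+\,e^{d_1g^2/2}\cosh(\eta g/\alpha)\big]=I_1+I_2,
\end{equation}
where $I_1$ and $I_2$ correspond to the two terms of $\cosh=1+(\cosh-1)$.

For $I_1$, rescale $g$ and use $(1-d_1)^{-3/2}\le1+3d_1$ and \eqref{variance}:
\[
I_1=(1-d_1)^{-1/2}\,\E\Big(\frac{\alpha^2g^2}{1-d_1}-\tau_j^*\Big)_+\le\E\big((\sigma^2+C\pi_j)g^2-\tau_j^*\big)_+.
\]
Since $\sigma^2+C\pi_j\le\beta^2(1+C\beta^2)$, property (a) and \eqref{tail} give
\[
I_1-\E(\sigma^2g^2-\tau_j^*)_+\le C\pi_j\big(\E[g^2;g^2>\beta^{-2}-C]+\PP(\tau_j^*<z_0)\big)\le C\pi_jh(\beta).
\]

For $I_2$, fix $g$ and apply the Cauchy--Schwarz inequality in the other variables, with
\[
\|\cosh(\eta g/\alpha)-1\|_2\le Cd_2g^2e^{2d_2g^2},\qquad
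\|(\alpha^2g^2-\tau_j^*)_+\|_2\le(\alpha^2g^2-z_0)_++o(1)\alpha^2g^2.
\]
We have $d:=d_1+4d_2\le1/2$, and \eqref{variance} gives $\alpha_*^2:=\alpha^2/(1-d)\le\sigma^2(1+C\beta^2)$. Rescaling $g$ again and using \eqref{tail},
\[
I_2\le Cd_2\big(\E[g^2(\alpha_*^2g^2-z_0)_+]+o(1)\sigma^2\big)\le Cd_2\sigma^2h(\beta)\le C\pi_jh(\beta).
\]
Now \eqref{reflect} and \eqref{harris} prove \eqref{Sfinal}.

\medskip\noindent\emph{Step 6: the interaction between the two classes.} We show that
\begin{equation}\label{Gamma}
\sum_{j\in\cS}\pi_j\le C\Gamma,\qquad \Gamma=\sum_{i\in\cL}\av{(\beta-b)_+^2}_i+\sum_{j\in\cS}\av{(b-\beta)_+^2}_j.
\end{equation}
In this step $\|\cdot\|$ is the Hilbert--Schmidt norm. Let $P$ be the coordinate projection onto $\cL$, and put $P'=I-P$, $B_+=(B-\beta)_+$ and $B_-=(\beta-B)_+$. Then $\Gamma=\|B_-P\|^2+\|B_+P'\|^2$. The identity $(I-\Pi)BP=0$ can be written as
\[
(I-\Pi)P\cdot P(\beta+B_+)P=(I-\Pi)(B_-P-P'B_+P).
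\]
Since $P(\beta+B_+)P\succeq\beta P$, we get $\beta\|(I-\Pi)P\|\le2\sqrt\Gamma$. The projections $\Pi$ and $P$ have the same rank, so $\|\Pi-P\|^2=2\|(I-\Pi)P\|^2$. Consequently,
\[
\beta\|\Pi P'\|\le C\sqrt\Gamma,\qquad \|\Pi B_-\|\le\|PB_-\|+\beta\|\Pi-P\|\le C\sqrt\Gamma.
\]
Writing $B=\beta+B_+-B_-$, we obtain $\|\Pi BP'\|\le C\sqrt\Gamma$.

The matrix with columns $\mathbf v_j-Be_j$ equals $\int_0^{7\beta/8}\one_{B<y}P_y\,dy$, where $P_y$ is the coordinate projection onto $\{j\in\cS:7\sigma_j/8>y\}$. After multiplication by $\Pi$, its norm is at most
\[
\beta\|\Pi\one_{B<7\beta/8}\|\le8\|\Pi B_-\|\le C\sqrt\Gamma.
\]
Finally, $\sum_{j\in\cS}\ell_j\le\Gamma$. This proves \eqref{Gamma}.

\medskip\noindent\emph{Step 7: the balance.} For $j\in\cS$,
\[
\mathcal D_j=\Big\langle\int_{\sigma_j}^b(\tilde\mu(u)-\tilde\mu(\sigma_j))\psi'(u)\,du\Big\rangle_j,
\]
and the integral is nonnegative. By \eqref{split} and \eqref{below}, the range $b<\sigma_j$ contributes at least $c\,\Omega_j$. For $u>\beta$ we have
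\[
(\mu(u)-\mu(\beta))\psi'(u)\ge c\beta^{-2}h(\beta)(u-\beta).
\]
Indeed, $\mu'/\mu\ge c\beta^{-3}$ on $[\beta,2\beta]$ by \eqref{tail}, and for $u\ge2\beta$ the left side is at least $uh(2\beta)\ge c\,u\beta^{-2}h(\beta)$. By \eqref{split} again,
\begin{equation}\label{Sgain}
\mathcal D_j\ge c\,\Omega_j+c\beta^{-2}h(\beta)\av{(b-\beta)_+^2}_j.
\end{equation}
Combining \eqref{cut}, \eqref{Lfinal}, \eqref{Sfinal}, \eqref{Gamma} and \eqref{Sgain},
\begin{align*}
\sum_i(\mathcal D_i-\cC_i)\ge{}&\Big(c-\frac CM\Big)\sum_i\Omega_i+\big(c\beta^4-C\beta^2h(\beta)\big)\,\#\{i\in\cL:\sigma_i\le\beta\}\\
&+(c\beta^{-2}-C)\,h(\beta)\sum_{j\in\cS}\av{(b-\beta)_+^2}_j.
\end{align*}
Here $c$ and $C$ do not depend on $M$, and $\beta\le2^{-M}$. All three coefficients are therefore positive for large $M$. By \eqref{cost}, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Choose $M,\varepsilon,K$ as required by Lemmas \ref{regular}--\ref{decouple}, and then $U_*$ as in Lemma \ref{regular}. Consider first a finite positive spectrum with $U_k>U_*$. By compactness, some $\Sigma$ maximizes $F$ among the symmetric matrices with this spectrum. If $F(\Sigma)>G(\mathbf b)$, Lemma \ref{regular} shows that all of $\mathcal P$ is $K$-regular. Lemmas \ref{decouple} and \ref{spectral} then give
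\[
F(\Sigma)\le G(\boldsymbol\sigma)+\sum_i\mathcal D_i\le G(\mathbf b),
\]
a contradiction. So $F\le G(\mathbf b)$ for every symmetric matrix with this spectrum.

In general we may assume that the space is infinite-dimensional, by adding zero coordinates. Let $\Sigma_n$ be the covariance of $((X,u_i))_{i\le n}$. Its $l$th eigenvalue is at most $\lambda_l$, and its trace tends to $\sum_l\lambda_l$. Hence the spectrum of $\Sigma_n+n^{-2}I$ converges to $(\lambda_l)$ in $\ell^1$. Both $U_k$ and $\E\,T((\lambda_lg_l^2)_l)$ are continuous under this convergence, so the finite case applies for large $n$. Therefore
\[
\E\,T\big(((X,u_i)^2)_i\big)=\lim_nF(\Sigma_n)\le\limsup_nF(\Sigma_n+n^{-2}I)\le\E\,T\big((\lambda_lg_l^2)_l\big).
\]
Subtracting from $\E\|X\|^2$ gives \eqref{MZ}. \qed

\section{Consequences and examples}

The hypothesis of Theorem \ref{main} can be checked on two eigenvalues.

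\begin{corollary}\label{local}
There is an absolute constant $C_0$ such that \eqref{MZ} holds whenever
\[
r^2\lambda_{k+r}\ge C_0\,\lambda_{k+1-r}\quad\text{for some integer }1\le r\le k.
\]
\end{corollary}

\begin{proof}
We may assume $\lambda_{k+1}>0$. Put $R=\lambda_{k+1-r}/\lambda_{k+r}$, so that $1\le R\le r^2/C_0$. If $t\le\lambda_{k+r}$, the first formula for $U_k$ gives $U_k\ge r\,\PP(|g|>1)$. Otherwise the second gives $U_k\ge r\,\PP(|g|\le R^{-1/2})$. In both cases $U_k\ge0.3\,r/\sqrt R\ge0.3\sqrt{C_0}$.
\end{proof}

\begin{corollary}\label{almost}
\begin{enumerate}
\item[(i)] If $\lambda_{2l}\ge\theta\lambda_l$ for all $l$ and some $\theta>0$, then \eqref{MZ} holds for every $k\ge C/\theta$.
\item[(ii)] For every $X$ and every $n$ with $\lambda_n>0$, statement \eqref{MZ} fails for at most $C(1+\log(\lambda_1/\lambda_n))$ values $k\le n$. In particular, if $n^{-1}\log\lambda_n\to0$, it holds for a set of $k$ of density one.
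\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $r=\lceil k/2\rceil$. Then $k+r\le4(k+1-r)$, so $\lambda_{k+r}\ge\theta^2\lambda_{k+1-r}$.

For (ii), take $r=\lceil\sqrt{2C_0}\rceil$. A failure at $k\in[r,n-r]$ forces $\lambda_{k+1-r}/\lambda_{k+r}>2$. The product of these ratios over all $k\in[r,n-r]$ is at most $(\lambda_1/\lambda_n)^{2r}$.
\end{proof}

Part (i) applies to each of the following processes. The eigenvalue orders are classical, and the fractional case is in \cite{Br}.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Process & Order of $\lambda_l$\\
\hline
Brownian motion, Brownian bridge, Ornstein--Uhlenbeck process & $l^{-2}$\\
Fractional Brownian motion with Hurst index $H$ & $l^{-1-2H}$\\
Brownian sheet on $[0,1]^d$ & $l^{-2}(\log(l+1))^{2d-2}$\\
\hline
\end{tabular}
\end{center}
For example, for Brownian motion on $[0,1]$ and all $k$ beyond an absolute constant, no orthonormal basis gives a smaller $k$-term error than the profiles $\sqrt2\sin((l-\frac12)\pi t)$. This includes wavelet bases, orthonormalized sigmoidal systems, and bases designed for that particular $k$.

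Sigmoidal stochastic neurons approach the value $\mathcal E_k^{\rm KL}(X)$ for the process \eqref{process}. Restrict the optimal network to the first $n$ KL neurons. Keep the active set, and replace each profile and each Wiener integrand by its Kantorovich neural approximant with logistic activation. These approximants converge in $L^2(\mathcal T)$ for every square-integrable function \cite{CS}. By the It\^o isometry, the error tends to $\mathcal E_k^{\rm KL}(X)$ as their order, and then $n$, tend to infinity.

\section{Conclusion}

When the exchange number exceeds an absolute constant, the KL eigenfunctions are exactly the best orthonormal profiles for a network with $k$ active stochastic neurons. This proves the Mallat--Zeitouni inequality for all large $k$ for the classical Gaussian processes, and for all but logarithmically many $k$ in terms of $\lambda_1/\lambda_n$ in general. The conjecture remains open when $k\ge2$ and $U_k\le U_*$, that is, when thresholding exchanges on average only a bounded number of the leading KL coefficients.

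\end{document}
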